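# A sharp bound on distribution-free stability for softplus autoregressions of random sums with predetermined covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debaly, Marchand and Girona (2022) proved that their softplus autoregression for random sums has a unique stationary solution when $\sum_j|\alpha_j|<1$. The result covers all stationary, ergodic, integrable predetermined covariates, and all positive summands that are monotone in their mean. We determine how large $\sum_j|\alpha_j|$ can be, over all orders and signs, if the conclusion is to hold in the same generality. When the number of terms is constant, the supremum is $c_*=3.591\ldots$, the root of $c\log c=c+1$. Every smaller positive value is reached by a stable vector of negative, geometrically decaying coefficients. For every vector with a larger norm, we construct a model with two bounded stationary solutions, using covariates that react to past noise. When the number of terms $n$ is random and the summands are conditionally independent, we give an exact variational formula for the supremum. It exceeds $c_*$ whenever $n$ is not constant. It is finite if $\mathbb E n^{1/2}<\infty$, and the exponent $1/2$ cannot be lowered.

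## 1. Introduction

Field surveys often report a total, such as the growth of the trees measured at a site, together with a sample size that changes from year to year. The law of the individual measurements is seldom known, and covariates such as defoliation may respond to earlier growth. A stability theorem for such data should therefore hold for a wide range of noise laws and covariate processes.

Debaly, Marchand and Girona (2022), hereafter DMG, give a theorem of this kind. In their model, the conditional mean of an individual is a softplus function of past sample means and of covariates. They obtain a unique stationary and ergodic solution when the autoregressive coefficients satisfy $|\alpha|_1:=\sum_j|\alpha_j|<1$. The proof applies the contraction theorem of Debaly and Truquet (2021, Theorem 4), and the assumption on the noise is close to the stochastic order condition of Aknouche and Francq (2021). The softplus link allows negative coefficients, but the condition ignores any cancellation that they produce.

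Much weaker conditions are known when the noise is restricted and there are no covariates. For Poisson counts, it is enough to control the positive parts of the coefficients on past observations (Weiß, Zhu and Hoshiyar, 2022; Costa, Maillard and Muraro, 2024). Lu and Zhu (2026) find the exact stationarity region of invertible softplus models of order (1,1) with regular infinitely divisible noise. Duffy, Mavroeidis and Wycherley (2023) treat censored autoregressions whose innovations have a positive density. For the class considered by DMG, we know of no earlier improvement on $|\alpha|_1<1$, and of no bound on the possible improvement.

In this paper, we find the largest $\ell^1$ norm that any improved condition can allow. For a constant sample size it is $3.591\ldots$, whatever that size is. Above this value, no choice of lags or signs restores the theorem. For a random sample size, the limit depends on the law of the size. Any variability raises it, and enough variability removes it.

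Several of our tools are classical. Backward iteration with fractional moments follows Wu and Shao (2004) and Debaly and Truquet (2021). Negative moments were used to keep two trajectories apart by Baxendale and Stroock (1988). Functionals of the form $\mathbb E\log|1-yZ|$ appear in work on control capacity (Ranade and Sahai, 2017) and on random stepsizes (Altschuler and Parrilo, 2024). The exponent $1/2$ and its extremal example come from the $\cos\pi\rho$ theorem for entire functions (Boas, 1954, Chapter 3).

Section 2 defines the model and states the sharp bound. Section 3 evaluates it in terms of the sampling scheme, and Section 4 gives two examples. The lemmas and proofs are collected in Section 5.

## 2. Model and stability results

The stability theorem of DMG applies site by site, so we consider one site. Fix $\delta>0$ and set $\phi(x)=\log(1+\delta+e^x)$. The derivative $\phi'$ is an increasing bijection from $\mathbb R$ onto $(0,1)$.

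The innovation at time $t$ is $\varepsilon_t=(n_t,(U_{t,l})_{l\ge1})$. The sample size $n_t$ has law $\nu$ on $\{1,2,\dots\}$. The $U_{t,l}$ are independent copies of a variable $U$ with values in a Polish space, and they are independent of $n_t$. A *unit function* is a positive measurable function $\zeta$ with $\mathbb E\zeta(\lambda,U)=\lambda$ for all $\lambda>\log(1+\delta)$. The model is

$$Y_t=\sum_{l=1}^{n_t}\zeta(\phi(\eta_t),U_{t,l}),\qquad \eta_t=\omega+\sum_{j=1}^p\alpha_j\frac{Y_{t-j}}{n_{t-j}}+\beta^\top X_t,\qquad t\in\mathbb Z. \tag{1}$$

Let $\mathcal F_t=\sigma(\varepsilon_j,X_{j+1}:j\le t)$. The assumptions of DMG are the following.

**(ST.1)** The sequence $(\varepsilon_{t-1},X_t)$ is stationary and ergodic, $\varepsilon_t$ is independent of $\mathcal F_{t-1}$, and $\mathbb E|X_0|_1<\infty$.

**(ST.2)** For all $\lambda,\lambda'$, we have $\mathbb E|\zeta(\lambda,U)-\zeta(\lambda',U)|\le|\lambda-\lambda'|$.

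A *solution* is a sequence $(\eta_t)$ satisfying (1) such that $\eta_t$ is $\mathcal F_{t-1}$-measurable, $(\eta_t,\varepsilon_{t-1},X_t)$ is stationary and ergodic, and $\mathbb E|\eta_0|<\infty$.

We call $\alpha\in\mathbb R^p$ **$\nu$-stable** if (1) has exactly one solution, up to null sets, for every $\omega$ and $\beta$ and for every unit function and covariate process satisfying (ST.1)–(ST.2). In these terms, Theorem 1 of DMG says that $|\alpha|_1<1$ implies $\nu$-stability.

**Note (No larger ball is stable).** Suppose that all $\alpha_j\ge0$, that $|\alpha|_1\ge1$, and that $\omega>0$ and $\beta=0$. A solution would satisfy $\mathbb E\eta_0\ge\omega+\mathbb E\phi(\eta_0)>\mathbb E\eta_0$, which is impossible. Any improvement must therefore use the signs of the coefficients.

Let $\mathcal M_v$ be the set of probability laws on $[0,\infty)$ with mean at most $v$. Under $\mathbb E_\mu$, we write
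$$\bar\xi=\frac1n\sum_{l=1}^n\xi_l,$$
where the $\xi_l$ are i.i.d. with law $\mu$ and are independent of $n\sim\nu$. Our first result is a sufficient condition that allows for cancellation.

**Theorem 1.** *Set $\alpha_{p+1}=0$. Suppose that $\sum_j\max(\alpha_j,0)<1$ and that, for some $\rho\in\mathbb R$ and $s\in(0,1]$,*
$$\sup_{\mu\in\mathcal M_1}\mathbb E_\mu|\rho+\alpha_1\bar\xi|^s+\sum_{j=1}^p|\alpha_{j+1}-\rho\alpha_j|^s<1. \tag{2}$$
*Then $\alpha$ is $\nu$-stable.*

The choice $\rho=0$, $s=1$ gives the condition of DMG. The next theorem shows that no other criterion reaches further in $\ell^1$ norm. With the convention $v/0=\infty$, define
$$G(v)=\sup_{\mu\in\mathcal M_v}\mathbb E_\mu\log|1-\bar\xi|,\qquad R(\nu)=\sup_{v>0}\frac{v}{e^{G(v)}-1}. \tag{3}$$
The point mass at zero and Jensen's inequality give $0\le G(v)\le\log(1+v)$. Hence $R(\nu)\ge1$.

**Theorem 2.** *Let $\nu$ be any law on the positive integers.*

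*(i) For every $c\in(0,R(\nu))$, there are $p\ge1$, $a>0$ and $\rho\in(0,1)$ such that the vector $\alpha_j=-a\rho^{j-1}$, $1\le j\le p$, is $\nu$-stable and has $|\alpha|_1=c$.*

*(ii) Let $p\ge1$ and $\omega\in\mathbb R$, and let $\alpha\in\mathbb R^p$ be any vector with $|\alpha|_1>R(\nu)$. There are a vector $\beta$, a bounded covariate process and a unit function satisfying (ST.1)–(ST.2) for which (1) has two bounded solutions. They give different laws to the observed process $(Y_t,n_t,X_t)_{t\in\mathbb Z}$. Each $\zeta(\lambda,U)$ has a bounded, compactly supported density.*

*Consequently,*
$$\sup\{|\alpha|_1:\ p\ge1,\ \alpha\in\mathbb R^p\text{ is }\nu\text{-stable}\}=R(\nu).$$

**Note (Role of the covariates).** The covariates in part (ii) depend on past innovations, as (ST.1) permits. The theorem gives no upper bound for strictly exogenous covariates, or for one fixed family of noise laws.

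## 3. Effect of the sampling scheme

Let $c_*=3.591\ldots$ be the root of $c\log c=c+1$ in $(1,\infty)$.

**Theorem 3.**

*(i) If $n$ is constant, then $R(\nu)=c_*$.*

*(ii) If $n$ is not constant, then $R(\nu)>c_*$.*

*(iii) If $\mathbb E\sqrt n<\infty$, then $R(\nu)<\infty$.*

*(iv) If $\mathbb P(n=k^2)=6/(\pi^2k^2)$ for $k\ge1$, then $R(\nu)=\infty$, although $\mathbb En^q<\infty$ for every $q<1/2$. Moreover, $R$ is unbounded over the finitely supported laws.*

Thus a large fixed sample has the same limit as a sample of one individual. The condition $\mathbb En<\infty$, which DMG use for consistency of their estimator, always makes the limit finite.

**Note (Dependent copies).** DMG also mention identically distributed summands that need not be independent. If these are admitted, the supremum is $c_*$ for every $\nu$. Indeed, identical copies reproduce the case $n\equiv1$, so Theorem 2(ii) applies above $c_*$. In the other direction, the proof of Theorem 1 holds for dependent copies if (2) is computed with $n\equiv1$.

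## 4. Examples

### 4.1 A stable vector outside the unit ball

Let $\alpha_j=-0.4\,(0.81)^{j-1}$ for $1\le j\le45$, so that $|\alpha|_1>2.1$. For $k=(\sqrt2-1)/2$, we have $(1+ky)^2-(y-1)=(ky-\sqrt2)^2$. Hence $|1-y|^{1/2}\le1+ky$ for all $y\ge0$. With $\rho=0.81$ and $s=1/2$, the left side of (2) is at most
$$0.9+\frac{0.4\,k}{0.9}+\sqrt{0.4}\,(0.9)^{45}<0.998.$$
This vector is therefore $\nu$-stable for every $\nu$.

### 4.2 An unstable vector with small negative coefficients

Let $p\ge5$ and $\alpha_j=-4/p$ for all $j$. No coefficient is positive. The linear autoregression with these coefficients is also stable. To see this, write
$$(1-z)\Big(1-\sum_j\alpha_jz^j\Big)=1-(1-4/p)z-(4/p)z^{p+1}.$$
In the closed unit disc the right side vanishes only at $z=1$, where the second factor on the left equals $5$. Nevertheless $|\alpha|_1=4>c_*$, so $\alpha$ is not stable for any constant sample size.

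## 5. Proofs for the main results

Put $H_t(x)=n_t^{-1}\sum_{l\le n_t}\zeta(\phi(x),U_{t,l})$. Then (1) becomes
$$\eta_t=\omega+\sum_{j=1}^p\alpha_jH_{t-j}(\eta_{t-j})+\beta^\top X_t. \tag{4}$$
A sequence is *predictable* if its term at time $t$ is $\mathcal F_{t-1}$-measurable.

### Proof of Theorem 1

Let $\Gamma$ be the supremum in (2), and let $\chi\in(0,1)$ bound the whole left side of (2). For two predictable integrable sequences $\eta,\eta'$, set
$$m_t=\eta_t'-\eta_t,\qquad D_t=H_t(\eta_t')-H_t(\eta_t),\qquad e_t=\mathbb E|m_t|^s.$$

If $\lambda<\lambda'$, the variable $\zeta(\lambda',U)-\zeta(\lambda,U)$ has mean $\lambda'-\lambda$. By (ST.2) its absolute mean is no larger, so it is almost surely nonnegative. Also $0<\phi'<1$, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the variable $D_t$ is therefore distributed as $m_t\bar\xi$ for some $\mu\in\mathcal M_1$. The definition of $\Gamma$ and Jensen's inequality give
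$$\mathbb E|\rho m_t+\alpha_1D_t|^s\le\Gamma e_t,\qquad \mathbb E|D_t|^s\le e_t. \tag{5}$$

Suppose that both sequences satisfy (4) for $t\ge t_0$. For these $t$ we have $m_t=\sum_j\alpha_jD_{t-j}$, and hence
$$m_{t+1}=\rho m_t+\alpha_1D_t+\sum_{j=1}^p(\alpha_{j+1}-\rho\alpha_j)D_{t-j}.$$
Subadditivity of $x\mapsto|x|^s$ and (5) give $e_{t+1}\le\chi\max_{0\le j\le p}e_{t-j}$. Thus
$$e_t\le\chi^{(t-t_0)/(p+1)}\max_{0\le j\le p}e_{t_0-j},\qquad t\ge t_0. \tag{6}$$
Applying this to two solutions and letting $t_0\to-\infty$ proves uniqueness.

For existence, let $\eta_t^{N}=0$ for $t<-N$, and define $\eta_t^N$ by (4) for $t\ge-N$. We have $\phi(x)\le\log(2+\delta)+\max(x,0)$ and $H_t>0$. Therefore
$$\mathbb E\phi(\eta_t^N)\le C+\sum_j\max(\alpha_j,0)\,\mathbb E\phi(\eta^N_{t-j}),\qquad C=\log(2+\delta)+\mathbb E|\omega+\beta^\top X_0|.$$
By induction, $\mathbb E\phi(\eta_t^N)\le C/(1-\sum_j\max(\alpha_j,0))$. Then (4) gives $\sup_{t,N}\mathbb E|\eta_t^N|<\infty$.

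By (6) with $t_0=-N$, the series $\sum_N\mathbb E|\eta_t^{N+1}-\eta_t^N|^s$ converges. So $\eta_t^N$ converges almost surely and in $L^s$ to a predictable limit $\eta_t$, which is integrable by Fatou's lemma. By (5), $H_t(\eta_t^N)\to H_t(\eta_t)$ in $L^s$, so the limit satisfies (4). Finally, $\eta_t$ is the same measurable function of $(\varepsilon_{j-1},X_j)_{j\le t}$ for every $t$. Joint stationarity and ergodicity follow from (ST.1). $\square$

### Proof of Theorem 2(i)

Choose $c'\in(c,R(\nu))$ and $v>0$ with $e^{G(v)}<1+v/c'$. Set
$$\rho=\frac{c'}{c'+v},\qquad a'=\rho v=c'(1-\rho).$$
For every $\mu\in\mathcal M_1$,
$$\mathbb E_\mu\log|\rho-a'\bar\xi|\le\log\rho+G(v)<0. \tag{7}$$

For $0<s<1$, let $F_s(\mu)=\mathbb E_\mu|\rho-a'\bar\xi|^s$. The set $\mathcal M_1$ is weakly compact, and the law of $\bar\xi$ depends continuously on $\mu$. Since $\mathbb E_\mu\bar\xi\le1$ and $s<1$, uniform integrability shows that $F_s$ is continuous.

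As $s\downarrow0$, the quantity $(F_s(\mu)-1)/s$ decreases to the left side of (7). The open sets $\{F_s<1\}$ therefore increase and cover $\mathcal M_1$. By compactness, some $s$ satisfies $\Gamma:=\max_{\mathcal M_1}F_s<1$.

Take $a=c(1-\rho)/(1-\rho^p)$ and $\alpha_j=-a\rho^{j-1}$, so that $|\alpha|_1=c$. For large $p$ we have $a\le a'$. Multiplying the $\xi_l$ by $a/a'$ keeps their law in $\mathcal M_1$, so the left side of (2) is at most $\Gamma+(a'\rho^p)^s$. This is below one for large $p$, and Theorem 1 applies. $\square$

### Two lemmas for the counterexample

Let $|\alpha|_1>R(\nu)$. After removing trailing zeros, we may assume that $\alpha_p\ne0$. Choose $r\in(0,1)$ such that
$$c:=\sum_{j=1}^pr^j|\alpha_j|>R(\nu)\ge1.$$
For $f\in\mathbb R^p$ and $x,y\ge0$, define
$$\|f\|=\sum_{j=1}^pr^{j-1}|f_j|,\qquad Sf=(f_2,\dots,f_p,0),$$
$$h(x,y)=\max\{|x-y|,\ \kappa(x+y)\},\qquad \kappa=\frac{r^p|\alpha_p|}{3c}\le\frac13.$$

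In the construction, $f$ lists the effects that past differences between two solutions will have on the next $p$ values of $\eta$. A new difference $D$ changes it to $Sf+D\alpha$. The first lemma bounds the cancellation in this step, whatever the signs.

**Lemma 1.** *For all $f\in\mathbb R^p$ and $D\in\mathbb R$,*
$$r\|Sf+D\alpha\|\ge h(\|f\|-|f_1|,\ c|D|).$$

**Proof of Lemma 1.** Let $A$ be the left side. Put $x=r\|Sf\|=\|f\|-|f_1|$ and $y=r\|D\alpha\|=c|D|$. The triangle inequality gives $A\ge|x-y|$. The last coordinate alone gives $A\ge r^p|\alpha_p||D|=3\kappa y$. Hence
$$x+y\le A+2y\le A+\frac{2A}{3\kappa}\le \frac A\kappa.\qquad\square$$

The second lemma supplies finitely many noise laws, one of which enlarges $f$ on average in any given direction.

**Lemma 2.** *There are $\theta>0$, $q\in(0,1)$ and a finite cover of $[0,1]$ by relatively open sets $O_1,\dots,O_I$ with the following property. For each $i$, there are a nonempty open interval $J_i\subset(0,1)$ and a law $\mu_i$ of mean one, with compact support in $(0,\infty)$, such that*
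$$\mathbb E_{\mu_i}\left[\left(\frac{h(1-u,\ cu\sigma\bar\xi)}{r}\right)^{-\theta}\right]\le q\qquad\text{for all }u\in O_i,\ \sigma\in J_i. \tag{8}$$

**Proof of Lemma 2.** We first find, for each $u\in[0,1]$, a law $\mu$ of the stated kind and a number $\sigma\in(0,1)$ such that
$$\mathbb E_\mu\log h(1-u,cu\sigma\bar\xi)>\log r. \tag{9}$$
For $u\in\{0,1\}$, take $\xi_l\equiv1$ and $\sigma=1/c$. The left side is then zero.

For $0<u<1$, set $v=cu/(1-u)$. Since $c>R(\nu)$, we have $G(v)\ge\log(1+v/c)=-\log(1-u)$. Thus
$$\sup_{\mu\in\mathcal M_1}\mathbb E_\mu\log|1-u-cu\bar\xi|=\log(1-u)+G(v)\ge0.$$
So some law in $\mathcal M_1$ gives $\mathbb E\log h(1-u,cu\bar\xi)>\log r$.

Replace each $\xi_l$ by $(1-2/N)\min(\xi_l,N)+1/N$. The function $\log h(1-u,\cdot)$ is continuous and bounded below, so Fatou's lemma preserves the strict inequality for large $N$. The new variables have some mean $\sigma\in(0,1)$. Dividing them by $\sigma$ gives (9).

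The logarithm in (9) is a bounded random variable. The expectation in (8), at this $(u,\sigma,\mu)$, therefore has a negative derivative at $\theta=0$, and it is below one for some $\theta>0$. By continuity, it stays below a constant smaller than one on a neighbourhood of $(u,\sigma)$. Compactness of $[0,1]$ gives a finite cover. By Jensen's inequality, the smallest of the finitely many exponents works for all members of the cover, with a common $q<1$. $\square$

### Proof of Theorem 2(ii)

We call the indices $1,\dots,I$ of Lemma 2 *modes*. Add a mode $0$, with $\mu_0$ the point mass at one and $J_0=(0,1/|\alpha|_1)$. Choose $B\ge1$ such that every $\mu_i$ is supported in $[1/B,B]$. Choose distinct points $x_0,\dots,x_I$ with $\phi'(x_i)\in J_i$, and put $\lambda_i=\phi(x_i)$.

*Step 1: the unit function.* Take $d>0$ so small that the intervals $[\lambda_i-(B+1)d,\ \lambda_i+(B+1)d]$ are disjoint and lie in $(\log(1+\delta),\infty)$. Let $\psi$ be the odd continuous function with slope $1$ on $[0,d]$, slope $-1/B$ on $[d,(B+1)d]$, and value zero beyond $(B+1)d$.

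Let $U=(V,W)$ be uniform on $(0,1)^2$, and let $\xi^i(V)\in[1/B,B]$ have law $\mu_i$. Define
$$\zeta(\lambda,U)=\lambda+\sum_{i=0}^I(\xi^i(V)-1)\,\psi(\lambda-\lambda_i)+\big(W-\tfrac12\big)\log(1+\delta).$$
This variable has mean $\lambda$ and a bounded, compactly supported density. As a function of $\lambda$, it is continuous and piecewise linear. Its slopes are $1$, $\xi^i(V)$ and $1-(\xi^i(V)-1)/B$, which are all positive. It is therefore increasing, which gives (ST.2). It is positive because its limit as $\lambda\downarrow\log(1+\delta)$ is positive.

Set
$$\sigma_i(m)=\int_0^1\phi'(x_i+zm)\,dz,\qquad \bar\xi_t^{\,i}=\frac1{n_t}\sum_{l\le n_t}\xi^i(V_{t,l}).$$
Choose $b\in(0,d]$, smaller than every $|x_i-x_j|$ with $i\ne j$, such that $\sigma_i(m)\in J_i$ for all $i$ and all $|m|\le b$. Since $\phi$ is 1-Lipschitz,
$$H_t(x_i+m)-H_t(x_i)=m\,\sigma_i(m)\,\bar\xi_t^{\,i},\qquad |m|\le b. \tag{10}$$

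*Step 2: a Markov chain for the difference.* Let
$$\mathcal K=\{f\in\mathbb R^p:0<|f|_1\le b\},\qquad b_0=\frac{b}{1+B|\alpha|_1},\qquad u(f)=\frac{|f_1|}{\|f\|}.$$
The space $\mathcal K$ is covered by the relatively open sets
$$\mathcal O_0=\{|f|_1>b_0/2\},\qquad \mathcal O_i=\{|f|_1<b_0,\ u(f)\in O_i\},\quad 1\le i\le I.$$
Let $w_0,\dots,w_I$ be a continuous partition of unity on $\mathcal K$ with $w_i=0$ outside $\mathcal O_i$.

From a state $f$, draw a mode $i$ with probability $w_i(f)$, and draw an independent innovation. Then move to
$$f'=Sf+D\alpha,\qquad D=f_1\sigma_i(f_1)\bar\xi^{\,i}.$$

We check that $f'\in\mathcal K$. In mode $0$,
$$|f'|_1\le|f|_1-|f_1|+|D|\,|\alpha|_1\le|f|_1.$$
In the other modes, $|f'|_1\le(1+B|\alpha|_1)|f|_1\le b$. Let $\underline\sigma>0$ be the minimum of $\sigma_i(m)$ over all $i$ and $|m|\le b$. In every mode, Lemma 1 gives, with $u=u(f)$,
$$\frac{\|f'\|}{\|f\|}\ge\frac{h(1-u,\ cu\sigma_i(f_1)\bar\xi^{\,i})}{r}\ge\kappa\min(1,c\underline\sigma/B)>0. \tag{11}$$
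We have thus defined a Markov kernel $P$ on the Polish space $\mathcal K$. By dominated convergence, it maps bounded continuous functions to bounded continuous functions, so it is Feller.

*Step 3: a stationary version.* We use two standard facts about Markov kernels on Polish spaces (Hairer, 2006). First, a Feller kernel has an invariant probability if the laws of the chain from some starting point are tight. Second, a kernel with an invariant probability has one under which the stationary chain is ergodic.

Let $\mathcal V(f)=\|f\|^{-\theta}$. If $|f|_1\le b_0/2$, only modes $i\ge1$ with $u(f)\in O_i$ can be drawn. Then (8) and (11) give $P\mathcal V(f)\le q\mathcal V(f)$. On the rest of $\mathcal K$, (11) shows that $P\mathcal V$ is bounded. Hence $P\mathcal V\le q\mathcal V+C$ for a constant $C$, and $\sup_NP^N\mathcal V(f)<\infty$. The sublevel sets of $\mathcal V$ are compact in $\mathcal K$, so $P$ has an invariant probability on $\mathcal K$.

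The triples of state, mode and innovation also form a Markov chain with an invariant probability. Let $(f^t,i_t,\varepsilon_t)_{t\in\mathbb Z}$ be a stationary and ergodic version of this chain. By construction, $\varepsilon_t$ is independent of the collection formed by $(f^t,i_t)$ and all earlier triples.

Write $m_t=f_1^t$ and $D_t=m_t\sigma_{i_t}(m_t)\bar\xi_t^{\,i_t}$. Since $f^{t+1}=Sf^t+D_t\alpha$ and $S^p=0$,
$$f^t=\sum_{j=1}^pD_{t-j}S^{j-1}\alpha,\qquad m_t=\sum_{j=1}^p\alpha_jD_{t-j}. \tag{12}$$

*Step 4: the two solutions.* Set $\eta_t=x_{i_t}$ and $\eta'_t=\eta_t+m_t$. Take $\beta=(1,0,0)^\top$ and
$$X_t=\Big(\eta_t-\omega-\sum_{j=1}^p\alpha_jH_{t-j}(\eta_{t-j}),\ \ \eta_t,\ \ \eta_t'\Big)^\top.$$
The last two coordinates serve only to make both sequences predictable for the filtration in (ST.1).

The covariate $X_t$ is a bounded function of $(f^t,i_t)$ and of earlier triples, so (ST.1) holds. The sequence $\eta$ satisfies (4) by definition. By (10), $H_t(\eta_t')-H_t(\eta_t)=D_t$, so (12) shows that $\eta'$ also satisfies (4). Both sequences are bounded, and they are jointly stationary and ergodic with $(\varepsilon_{t-1},X_t)$.

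If $m_0=0$ almost surely, then every $D_t$ vanishes almost surely, and (12) contradicts $f^0\in\mathcal K$. So $\mathbb P(m_0\ne0)>0$. On this event $\eta_0'\notin\{x_0,\dots,x_I\}$ by the choice of $b$, whereas $\eta_0$ always belongs to that set. By (1), $\eta_0$ and $\eta_0'$ are the same function of their respective observed processes. These processes therefore have different laws. $\square$

### Two lemmas on rare contributions to the sum

**Lemma 3.** *Let $\ell\in C^2[0,\infty)$ satisfy $\ell(0)=0$ and $|\ell'|,|\ell''|\le C$. Then, for $\mu\in\mathcal M_v$,*
$$\big|\mathbb E_\mu\ell(\bar\xi)-\mathbb E_\mu[n\,\ell(\xi_1/n)]\big|\le Cv^2/2.$$

**Proof of Lemma 3.** For $x,y\ge0$, integrating $\ell''$ twice gives $|\ell(x+y)-\ell(x)-\ell(y)|\le Cxy$. By induction,
$$\Big|\ell\Big(\sum_lz_l\Big)-\sum_l\ell(z_l)\Big|\le C\sum_{l<l'}z_lz_{l'}$$
for nonnegative $z_l$. Take $z_l=\xi_l/n$ and use independence. $\square$

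Define $g(y)=y^{-1}\log|1-y|$, with $g(0)=-1$ and $g(\infty)=0$. Put $y_*=1+c_*$. The line $y/c_*$ is tangent at $y_*$ to the strictly concave function $\log(y-1)$, and $g<0$ on $[0,1]$. Hence
$$g(y)\le1/c_*\quad\text{on }[0,\infty],\qquad\text{with equality only at }y=y_*. \tag{13}$$

**Lemma 4.** *Let $\gamma(\nu)=\sup_{y\in[0,\infty]}\mathbb Eg(y/n)\ge0$. The supremum is attained, and $R(\nu)\ge1/\gamma(\nu)$. If $\nu_M\to\nu$ in total variation, then $\limsup_M\gamma(\nu_M)\le\gamma(\nu)$.*

**Proof of Lemma 4.** For $\tau>0$, let
$$\ell_\tau(y)=\tfrac12\log\big((1-y)^2+\tau y^2\big).$$
This function satisfies the assumptions of Lemma 3, and it decreases to $\log|1-y|$ as $\tau\downarrow0$. The ratio $g_\tau(y)=\ell_\tau(y)/y$ extends continuously to $[0,\infty]$, with end values $-1$ and $0$.

The functions $A_\tau(y)=\mathbb Eg_\tau(y/n)$ are continuous on the compact set $[0,\infty]$, and they decrease to $\mathbb Eg(y/n)$. The limit is upper semicontinuous, so it attains its supremum. For $\gamma'>\gamma(\nu)$, the open sets $\{A_\tau<\gamma'\}$ increase as $\tau\downarrow0$ and cover $[0,\infty]$. By compactness, $\gamma_\tau(\nu):=\max A_\tau$ decreases to $\gamma(\nu)$.

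For $\mu\in\mathcal M_v$, Lemma 3 gives
$$\mathbb E_\mu\log|1-\bar\xi|\le\mathbb E_\mu[\xi_1A_\tau(\xi_1)]+C_\tau v^2\le\gamma_\tau(\nu)v+C_\tau v^2.$$
Letting $v\downarrow0$ in (3), and then $\tau\downarrow0$, yields $R(\nu)\ge1/\gamma(\nu)$.

Finally, $g_\tau$ is bounded, so $\gamma(\nu_M)\le\gamma_\tau(\nu_M)\to\gamma_\tau(\nu)$. Letting $\tau\downarrow0$ proves the last claim. $\square$

### Proof of Theorem 3

For every $\nu$, the choice $\xi_l\equiv v$ gives
$$G(v)\ge\log(v-1)\ge\log(1+v/3),\qquad v\ge3. \tag{14}$$

*(i)* By (13) and Lemma 4, $R(\nu)\ge c_*$. It remains to prove that $G(v)\ge\log(1+v/c_*)$ for all $v>0$. Since $c_*>3$, (14) covers $v\ge3$.

Let $v<3$ and $q=v/y_*<1$. Take $\xi_l=ny_*$ with probability $q/n$, and $\xi_l=0$ otherwise. Then $\mathbb E\xi_l=v$ and $\bar\xi=y_*N$, where $N$ is binomial with $\mathbb EN=q$ and $\mathbb EN(N-1)\le q^2$.

Put $L=\log c_*=y_*/c_*$. Since $3.59<c_*<3.60$, we have $1.27<L<1.28$. For every integer $k\ge0$,
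$$\log|1-y_*k|\ge Lk-\tfrac14k(k-1).$$
Indeed, equality holds for $k=0,1$. For $k=2$, the left side exceeds $2.1$ and the right side is below $2.06$. For $k\ge3$, the left side exceeds $2.5$ and the right side is at most $(L+1/4)^2<2.35$.

Let $x=Lq=v/c_*<1$. Since $4L^2>6$,
$$G(v)\ge Lq-\frac{q^2}4\ge x-\frac{x^2}6\ge x-\frac{x^2}2+\frac{x^3}3\ge\log(1+x).$$

*(ii)* If $n$ is not constant, no $y$ satisfies $y/n=y_*$ almost surely. By (13), $\mathbb Eg(y/n)<1/c_*$ for every $y\in[0,\infty]$. The supremum is attained, so $\gamma(\nu)<1/c_*$. Lemma 4 gives $R(\nu)>c_*$.

*(iii)* The substitution $x=z^{-2}$ gives the absolutely convergent integral
$$\int_0^\infty x^{-3/2}\log|1-x|\,dx=2\Big[(z+1)\log(z+1)+(z-1)\log|z-1|-2z\log z\Big]_0^\infty=0.$$
Let $Q(y)=\mathbb E[n\log|1-y/n|]$. Since $\mathbb E\sqrt n<\infty$, Fubini's theorem and the change of variable $y=nx$ show that $y^{-3/2}Q(y)$ is integrable on $(0,\infty)$, with integral zero.

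As $Q<0$ on $(0,1)$, it must be positive on a set of positive measure. By the Lebesgue differentiation theorem, there is a smooth probability density $w$, with compact support in some bounded interval $(0,y_1)$, such that $A:=\int wQ>0$.

Set $\ell(x)=\int\log|1-xy|\,w(y)\,dy$. This function is smooth on $[0,1/(2y_1)]$ and vanishes at zero. For $x>0$, it equals $\log x+F(1/x)$, where $F=w*\log|\cdot|$ is smooth on $\mathbb R$. Hence $\ell'$ and $\ell''$ are bounded on $[0,\infty)$.

Apply Lemma 3 with $\xi_l$ Bernoulli of mean $q$. For $0<y<y_1$, the law of $y\xi_l$ belongs to $\mathcal M_{qy_1}$. Therefore
$$G(qy_1)\ge\int\mathbb E\log|1-y\bar\xi|\,w(y)\,dy=\mathbb E\ell(\bar\xi)\ge qA-Cq^2/2.$$
So $G(v)/v$ is bounded away from zero for small $v$. Since $G$ is nondecreasing, the same is true on $(0,3]$. Together with (14), this gives $R(\nu)<\infty$.

*(iv)* The moment claim follows from $\sum_kk^{2q-2}<\infty$ for $q<1/2$. For $0<y<\infty$, Euler's product for the sine gives
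$$\mathbb Eg(y/n)=\frac6{\pi^2y}\sum_{k\ge1}\log\Big|1-\frac y{k^2}\Big|=\frac6{\pi^2y}\log\left|\frac{\sin(\pi\sqrt y)}{\pi\sqrt y}\right|\le0.$$
Thus $\gamma(\nu)=0$, and Lemma 4 gives $R(\nu)=\infty$. Let $\nu_M$ be $\nu$ conditioned on $n\le M^2$. The last part of Lemma 4 gives $\gamma(\nu_M)\to0$, so $R(\nu_M)\to\infty$. $\square$

## 6. Conclusions

Under the assumptions of DMG, the set of stable coefficient vectors contains the open $\ell^1$ ball of radius one and lies in the closed ball of radius $R(\nu)$. Over all orders $p$, neither radius can be improved. The outer radius is $3.591\ldots$ for every constant sample size. With conditionally independent summands, it is strictly larger as soon as the size varies.

We have not described the stable set completely between the two balls. It also remains open whether a finite outer radius exists when the covariates are strictly exogenous, since our counterexample uses their dependence on past noise.
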